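# A Sharp Worst-Case Speed Limit for Small-Batch Minor Component Analysis Neurons on Noise-Free Gaussian Signals, and a Faster Large-Batch Algorithm

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Minor component analysis (MCA) neurons are usually compared through their deterministic discrete time (DDT) systems, in which the weight norm can act as a variable learning rate. We determine what such freedom is worth in the stochastic algorithm. We allow every single-neuron rule whose coefficients depend on the past and on the current outputs. The inputs are independent Gaussian vectors in $\mathbb R^m$, with smallest eigenvalue zero and all other eigenvalues in $[1/\kappa,1]$. The initial direction is random, $\kappa\to\infty$, and the target error $\varepsilon$ satisfies $\log(1/\varepsilon)\gg\log(m\kappa)$. If the batch size $B$ satisfies $(B+\log(m\kappa))\log^3\kappa=o(m)$, the optimal worst-case number of samples is $(\frac12+o(1))m\kappa\log(1/\varepsilon)$, and a constant learning rate attains it. If batches of size $m\log^2\kappa$ are allowed, an explicit periodic learning rate needs only $m\kappa^{1/2+o(1)}\log(1/\varepsilon)$ samples, without momentum. A polylogarithmic increase in batch size can thus save a factor of nearly $\sqrt\kappa$ in data.

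**INDEX TERMS** Minor component analysis (MCA), neural networks, convergence speed, batch size, deterministic discrete time (DDT) method.

## I. INTRODUCTION

The minor component of a signal is its direction of least variance. It is needed in total least squares, surface fitting and array processing. A linear neuron can estimate it online while storing one weight vector.

Many learning rules are available. Oja [2] and Xu *et al.* [3] introduced anti-Hebbian rules, and Douglas *et al.* [4] gave a self-stabilizing rule. Others are due to Feng *et al.* [5] and Ouyang *et al.* [6]. These stochastic algorithms are commonly studied by the DDT method [7], which replaces each update by its conditional mean. With this method, Chen *et al.* [1] compared rules of a unified form, related their speeds to the initial weight norm, and proposed a further rule. Their work raises a basic question: how fast can the best stochastic rule of this form be?

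In a DDT system, varying the learning rate can change the order of convergence. Chebyshev rates [8], their stable orderings [9], [10] and suitable random rates [11] replace the condition number $\kappa$ by $\sqrt\kappa$. For stochastic updates, the closest results concern least squares:

- Constant rates with Gaussian inputs are analyzed in [12]. With a constant rate, batching saves at most a proportional number of updates [13].
- Kidambi *et al.* [14] exhibit inputs on which fixed heavy-ball momentum gives no acceleration. Collins-Woodfin *et al.* [15] derive high-dimensional limits for adaptive rates.
- Jain *et al.* [16] obtain acceleration with additional state vectors. Kelner *et al.* [17] exploit well-separated spectral bands by nesting large and small steps.
- Sharan *et al.* [18] prove a memory–sample tradeoff for isotropic inputs and conjecture one in terms of $\kappa$.

None of these works bounds the speed of all adaptive single-neuron rules in terms of $\kappa$.

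We prove such a bound for Gaussian inputs and small batches, when the spectrum has large effective rank and no wide gaps. If the inputs are also noise-free and ill-conditioned, with no isolated small positive eigenvalues, a constant learning rate attains the bound up to a factor $1+o(1)$. No choice of weight norm, output nonlinearity or schedule then improves even the leading constant. For noise-free inputs, we also show that batches slightly larger than the dimension restore almost all the acceleration available in the DDT system.

Section II proves the speed limit. Section III compares it with a constant learning rate. Section IV presents the large-batch algorithm, and Section V concludes.

## II. ANALYSIS OF STOCHASTIC CONVERGENCE SPEEDS

The inputs are independent $N(0,R)$ vectors in $\mathbb R^m$. Let $\sigma_1\ge\dots\ge\sigma_{m-1}>\sigma_m\ge0$ be the eigenvalues of $R$, and put
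$$\kappa=\sigma_1/\sigma_{m-1},\qquad T=\operatorname{tr}R.$$
We call the inputs *noise-free* if $\sigma_m=0$. We work in an eigenbasis of $R$ and write $\alpha(t)$ for the angle between the weight vector $\Theta(t)$ and the line of the minor component. The letters $C,c$ denote positive absolute constants.

### A. THE LEARNING RULES

At time $t$, a rule chooses a batch size $1\le B_t\le B$ and receives fresh inputs $y_1,\dots,y_{B_t}$. It computes the outputs $z_i=\Theta(t)^Ty_i$ and sets
$$\Theta(t+1)=g\,\Theta(t)-\sum_{i=1}^{B_t}h_iy_i. \tag{1}$$
The real coefficients $g,h_i$ are not all zero. They may be any measurable functions of the current outputs, the entire past, independent random numbers and $R$ itself. Let $N_t=B_0+\dots+B_{t-1}$.

This class contains the unified form of [1]. It also contains rules such as those of [3], [4], whose coefficients involve the current output.

Fix an integer $1\le n\le m-2$ and define
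$$\gamma=\sigma_{m-n},\qquad \Gamma=\max_{j\le m-1-n}\frac{\sigma_j}{\sigma_{j+n}},$$
$$\delta=\frac{n\sigma_1}{T}+\Gamma^2\log(2\kappa)\sqrt{\frac{B+\log(m\kappa)}{n}}. \tag{2}$$
Throughout this section we assume $\delta\le\delta_0$, where $\delta_0$ is a sufficiently small absolute constant. The first term of (2) asks for large effective rank. The second asks for small batches and a spectrum without wide gaps.

Put $\beta=4\sqrt{(B+\log(m\kappa))/n}$. The assumption implies that $n$ is large, $\beta\le C\delta$, $\Gamma\le n-2$ and $\delta^2(n-4)\ge1$.

Divide the indices $m-1,m-2,\dots$ into consecutive groups $G_1,G_2,\dots$ of size $n$, leaving out fewer than $n$ of the largest eigenvalues. Let $\lambda_b^-$ and $\lambda_b^+$ be the least and greatest eigenvalues in $G_b$. Then
$$\lambda_1^+=\gamma,\qquad \lambda_b^+\le\Gamma\lambda_b^-,\qquad \lambda_{b+1}^-\le\Gamma\lambda_b^-.$$
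Comparing each group with its neighbors gives
$$\sum_b n\lambda_b^+\le(1+\delta)T,\qquad \sum_b n\lambda_b^-\ge(1-2\delta)T. \tag{3}$$

### B. ONE GROUP OF EIGENVALUES

Define
$$v_b=(\Theta_j/\sqrt{\sigma_j})_{j\in G_b},\qquad V_b=\|v_b\|^2,\qquad x=R^{1/2}\Theta.$$
Assume that all $V_b$ are positive. The estimates below show that this property persists almost surely. A prime denotes the value after one update. In this subsection and the next we take $g\ne0$ and rescale the update so that $g=1$.

Write $y_i=R^{1/2}\xi_i$, with $\xi_i$ standard Gaussian, and put
$$\zeta_i=\frac{z_i}{\|x\|},\qquad S=\sum_i\zeta_i^2,\qquad \eta=\frac{\sum_i h_i\zeta_i}{\|x\|},\qquad \tau^2=\sum_i h_i^2.$$
Given the past, $S$ has the $\chi^2_{B_t}$ law. Given also the outputs and the coefficients,
$$\sum_i h_i\xi_i=\eta x+\tau\xi^\perp, \tag{4}$$
where $\xi^\perp$ is standard Gaussian on $x^\perp$. The vector $v_b'$ is $v_b$ minus the $G_b$-part of (4).

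The Cauchy–Schwarz inequality gives $\eta^2\|x\|^2\le\tau^2S$. Hence every effective learning rate $\eta$ comes with a minimum amount of noise.

Let $q_b=\sum_{j\in G_b}x_j^2/\|x\|^2$. Then $\sum_bq_b\le1$ and $q_b\|x\|^2\ge(\lambda_b^-)^2V_b$. The relative noise level in $G_b$ therefore satisfies
$$u_b:=\frac{n\tau^2}{V_b}\ge\frac{n\eta^2(\lambda_b^-)^2}{Sq_b}. \tag{5}$$

*Lemma 1:* Let $\varphi_b=-\log\mathbb E[V_b/V_b']$, with the conditioning used in (4). Then $e^{-\varphi_b}\le2+S$. If $S+1\le n\beta^2$, then also
$$\varphi_b\ge-2|\eta|\lambda_b^++(1-C\beta)\min\{u_b,8\beta\}, \tag{6}$$
and, for an absolute constant $c_0>0$,
$$\varphi_b\ge c_0\quad\text{whenever }u_b\ge1. \tag{7}$$

*Proof:* The case $\tau=0$ is trivial. Choose an $(n-2)$-dimensional subspace $H_b$ of the $G_b$-coordinates that is orthogonal to $v_b$ and $x$. Let $\chi_b$ be the squared length of the projection of $\xi^\perp$ on $H_b$. It has the $\chi^2_{n-2}$ law.

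Projecting $v_b'$ on $v_b$ and on $H_b$ gives
$$V_b'/V_b\ge X:=(1-\Delta)^2+Y,$$
where
$$\Delta=\frac{(\eta x+\tau\xi^\perp)^Tv_b}{V_b},\qquad Y=\frac{u_b\chi_b}{n}.$$
Since $x^Tv_b=v_b^TRv_b$, we have $|\mathbb E\Delta|\le|\eta|\lambda_b^+$.

The variable $\zeta_0=(\xi^\perp)^Tv_b/\|v_b\|$ is centered Gaussian with variance at most one. Moreover,
$$\Delta^2\le\omega Y,\qquad \omega:=2(S+\zeta_0^2)/\chi_b.$$
Thus $1\le|1-\Delta|+\sqrt{\omega Y}$. The Cauchy–Schwarz inequality now gives
$$X\ge\frac1{1+\omega},\qquad (1-\Delta)^2+\frac Y2\ge\frac1{1+2\omega}. \tag{8}$$
The first inequality yields $\mathbb EX^{-1}\le1+2(S+1)/(n-4)\le2+S$.

Now suppose that $S+1\le n\beta^2$. Then
$$\|\omega\|_{L^6}\le C\beta^2,\qquad \|Y\|_{L^6}\le Cu_b,\qquad \mathbb EY=(1-2/n)u_b.$$
The identity $X^{-1}=2-X+(X-1)^2/X$ and (8) imply
$$X^{-1}\le1+2\Delta-Y+(1+\omega)\big[8\omega Y+2(1+\omega)^2Y^2\big].$$
Taking expectations, we obtain
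$$\mathbb EX^{-1}\le1+2|\eta|\lambda_b^+-u_b+C\beta^2u_b+Cu_b^2. \tag{9}$$

The second inequality in (8) gives $X^{-1}\le(1+Y/2)^{-1}+2\omega$. The Paley–Zygmund inequality gives $\Pr(Y\ge u_b/4)\ge c$. Hence
$$\mathbb EX^{-1}\le1-c\min\{u_b,1\}+C\beta^2. \tag{10}$$

Let $C_1$ be a large absolute constant. For $u_b\le C_1\beta$, (9) gives (6). For $u_b>C_1\beta$, (10) gives $\varphi_b\ge8\beta$, which also implies (6). Finally, (10) gives (7). ∎

### C. COMBINING THE GROUPS

Progress in the slowest group must be paid for by noise in the others. We measure this with a weighted geometric mean, a device also used to bound principal eigenvalues of time-dependent positive systems [19]. Here additional weights are needed at every spectral scale, to control very large steps.

Classify the groups by the dyadic interval $[2^i,2^{i+1})$ containing $\lambda_b^-$. In each nonempty class, *mark* one group with the largest $\lambda_b^-$. At most $3\log(2\kappa)$ groups are marked. Set
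$$w_b=\mathbf 1_{\{b=1\}}+\frac{n\gamma}{T}+\mathbf 1_{\{b\text{ marked}\}}\frac{10\Gamma^2\beta\gamma}{c_0\lambda_b^+},\qquad \pi_b=\frac{w_b}{\sum_a w_a}.$$

*Lemma 2:* For some $r_1=(4+C\delta)\gamma/T$,
$$\mathbb E\Big[\prod_b(V_b/V_b')^{\pi_b}\ \Big|\ \text{past}\Big]\le e^{r_1B_t}.$$

*Proof:* First condition as in (4), and suppose that $S+1\le n\beta^2$. We claim that
$$\sum_bw_b\varphi_b\ge-r_0S,\qquad r_0=(4+C\delta)\gamma/T. \tag{11}$$
We may assume $\tau>0$. By (2) and (3), the negative terms of (6) have total size
$$2|\eta|\sum_bw_b\lambda_b^+\le(4+C\delta)\gamma|\eta|\le5\gamma|\eta|. \tag{12}$$

*Situation 1: $|\eta|\lambda_b^-<\beta$ for every $b$.* Let $1\le\vartheta\le2$ and $a_b=2\vartheta|\eta|\lambda_b^-$. Since $a_b\le4\beta$, (5) gives
$$\min\{u_b,8\beta\}\ge2a_b-\frac{a_b^2}{u_b}\ge4\vartheta|\eta|\lambda_b^--\frac{4\vartheta^2Sq_b}{n}.$$
We have $w_b\ge n\gamma/T$. By (3), the positive terms of (6) therefore total at least
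$$(1-C\beta)\Big[4\vartheta(1-2\delta)\gamma|\eta|-\frac{4\vartheta^2\gamma S}{T}\Big].$$
Take $\vartheta=1+C_2\delta$, with $C_2$ large enough that the term containing $|\eta|$ covers (12). This proves (11).

*Situation 2: $|\eta|\lambda_b^-\ge\beta$ for every $b$.* By (5), every $u_b$ is at least one. All $\varphi_b$ are then positive by (7).

*Situation 3: neither of the above.* Take the least $b$ with $|\eta|\lambda_b^-\ge\beta$. Then $b\ge2$, so $\lambda_b^-\le\Gamma\beta/|\eta|$. The marked group $a$ in its class satisfies
$$u_a\ge1,\qquad \lambda_a^+\le2\Gamma^2\beta/|\eta|.$$
By (7), $w_a\varphi_a\ge5\gamma|\eta|$. By (6) and (12), this covers the losses of all other groups. So (11) holds again.

Since $\sum_bw_b\ge1$, (11) remains true with $\pi_b$ in place of $w_b$. Hölder's inequality bounds the conditional mean of the product by $e^{r_0S}$ when $S+1\le n\beta^2$. By Lemma 1, it is always at most $2+S$.

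It remains to average over $S$. Since $r_0\le5\delta$,
$$\mathbb Ee^{r_0S}=(1-2r_0)^{-B_t/2}\le e^{(1+C\delta)r_0B_t}.$$
The remaining event contributes
$$\mathbb E\big[(2+S)\mathbf 1_{\{S+1>n\beta^2\}}\big]\le Ce^{-n\beta^2/8}\,\mathbb Ee^{S/4}\le\frac{C}{(m\kappa)^2}\le\frac{C\delta\gamma}{T}.$$
Adding the two bounds proves the lemma. ∎

### D. THE SPEED LIMIT

*Theorem 1:* Let the inputs be independent $N(0,R)$ vectors, and suppose that (2) satisfies $\delta\le\delta_0$ for some $n$. Let the initial direction be uniformly distributed, with any nonzero initial norm. For every rule (1) with batches of size at most $B$, and all $N,\varepsilon>0$,
$$\Pr\big\{\tan\alpha(t)\le\varepsilon\text{ for some }t\text{ with }N_t\le N\big\}
\le\Big(1+\frac{\sigma_mT^2}{\sigma_{m-1}^3}\Big)\varepsilon^2\exp\Big(\frac{(4+C\delta)\gamma N}{T}\Big). \tag{13}$$

*Proof:* Consider the scale-invariant quantity
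$$W=\Theta_m^2\prod_bV_b^{-\pi_b}.$$
Rescale each update so that $g\in\{0,1\}$. In both cases,
$$(\Theta_m'-g\Theta_m)^2\le\sigma_m\tau^2\sum_i\xi_{i,m}^2,\qquad V_b'\ge\tau^2\chi_b.$$
The subspaces $H_b$ are orthogonal to $x$ and to the $m$th axis. So the $\chi_b$ are independent of the outputs and of the $\xi_{i,m}$. Given the past, Hölder's inequality yields
$$\mathbb E\Big[(\Theta_m'-g\Theta_m)^2\prod_b(V_b')^{-\pi_b}\Big]\le\frac{\sigma_mB_t}{n-4}.$$

Apply Lemma 2 to the rule that leaves $\Theta$ unchanged whenever $g=0$. Minkowski's inequality then gives, with $s=\delta\gamma/T$,
$$\mathbb EW'\le\Big(\sqrt{e^{r_1B_t}W}+\sqrt{\tfrac{\sigma_mB_t}{n-4}}\Big)^2\le(1+sB_t)\big(e^{r_1B_t}W+sD\big),$$
where
$$D=\frac{\sigma_m}{s^2(n-4)}\le\frac{\sigma_mT^2}{\gamma^2}.$$
Put $r=r_1+2s$. Since $1+s(1+sB_t)\le e^{2sB_t}$, the process
$$e^{-rN_t}\big(W(t)+D\big)$$
is a nonnegative supermartingale.

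Let $\Lambda=\prod_b(\lambda_b^-)^{\pi_b}\ge\sigma_{m-1}$. The definition of $V_b$ gives $W\ge\Lambda/\tan^2\alpha$. To compute $\mathbb EW(0)$ we may take $\Theta(0)$ standard Gaussian, and Hölder's inequality gives
$$\mathbb EW(0)\le\Gamma\Lambda/(n-2)\le\Lambda.$$
On the event in (13), the supermartingale reaches $e^{-rN}\Lambda/\varepsilon^2$. By the maximal inequality, this has probability at most $(1+D/\Lambda)\varepsilon^2e^{rN}$. ∎

## III. COMPARISON WITH A CONSTANT LEARNING RATE

From now on, $\sigma_m=0$. Consider the plain anti-Hebbian rule
$$\Theta(t+1)=\Theta(t)-\frac{\mu_t}{B}\sum_{i=1}^Bz_iy_i, \tag{14}$$
started with $\Theta_m(0)\ne0$. The coordinate $\Theta_m$ stays constant. The vector $e=(\Theta_j/\Theta_m)_{j<m}$ has length $\tan\alpha$. For a predetermined rate $\mu$, the Gaussian fourth-moment formula gives, as in [12],
$$\mathbb E[(e_j')^2\mid e]=(1-\mu\sigma_j)^2e_j^2+\frac{\mu^2}{B}\Big(\sigma_j^2e_j^2+\sigma_j\sum_k\sigma_ke_k^2\Big). \tag{15}$$

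*Theorem 2:* Suppose that $\sigma_m=0$, $\sigma_{m-1}\ge\gamma_0>0$, $\sigma_1\le\bar\sigma$, $T\le T_0$ and $B\le m$. Assume that $\nu=\sqrt{m\gamma_0/T_0}<1$. With the constant rate
$$\mu=\frac{2B}{(1+3\nu)T_0+2B\bar\sigma},$$
rule (14) satisfies
$$\mathbb E[\tan^2\alpha(t)\mid\Theta(0)]\le\nu^{-1}e^{-2\mu(1-\nu)\gamma_0t}\tan^2\alpha(0).$$

*Proof:* Restrict $R$ to the first $m-1$ coordinates. Put $s=(1-\nu)\gamma_0$ and $P=R(R-sI)^{-1}$. Then
$$I\preceq P\preceq I/\nu,\qquad RP=R+sP.$$
It follows that $\operatorname{tr}(RP)\le(1+\nu)T_0$ and $\|RP\|\le\bar\sigma+\nu T_0/B$. By (15),
$$\mathbb E[e'^TPe'\mid e]\le(1-2\mu s)e^TPe+\Big[-2\mu+\mu^2\Big(2\|RP\|+\frac{\operatorname{tr}(RP)}B\Big)\Big]e^TRe.$$
The bracket is nonpositive by the choice of $\mu$. Iteration completes the proof. ∎

### A. A GIVEN SPECTRUM

Consider noise-free spectra for which
$$\delta\to0,\qquad \sigma_{m-n}/\sigma_{m-1}\to1,\qquad m\sigma_{m-1}/T\to0.$$
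Theorems 1 and 2 then give the same exponent per sample for the squared error:
$$(4+o(1))\,\frac{\sigma_{m-1}}{\operatorname{tr}R}.$$

For example, suppose that
$$\kappa\to\infty,\qquad (B+\log(m\kappa))\log^3\kappa=o(m). \tag{16}$$
We can then choose $n$ with
$$(B+\log(m\kappa))\log^2\kappa\ll n\ll m/\log\kappa. \tag{17}$$
The geometric spectrum $\sigma_j=\kappa^{-(j-1)/(m-2)}$, $j<m$, has $T\sim m/\log\kappa$ and $\Gamma\to1$. It satisfies all three conditions.

### B. THE WORST CASE

Let $\mathcal R_\kappa$ be the set of matrices with $\sigma_m=0$ and all other eigenvalues in $[1/\kappa,1]$. Let $N^*(B)$ be the least sample budget within which some rule (1), with batches at most $B$, reaches $\tan\alpha\le\varepsilon$ with probability at least $1/2$ for every $R\in\mathcal R_\kappa$. The initial direction is uniform.

*Corollary 1:* If (16) holds and $\log(1/\varepsilon)/\log(m\kappa)\to\infty$, then
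$$N^*(B)=\big(\tfrac12+o(1)\big)\,m\kappa\log(1/\varepsilon).$$

*Proof:* Choose $n$ as in (17). Place $n$ eigenvalues at each value $2^i/\kappa<1$, $i\ge0$, and the remaining positive eigenvalues at $1$. Then $\Gamma\le2$, $T\sim m$, $\gamma=1/\kappa$ and $\delta\to0$. Theorem 1 gives the lower bound.

For the upper bound, use Theorem 2 with $\gamma_0=1/\kappa$, $\bar\sigma=1$ and $T_0=m$. With probability at least $3/4$ we have $\tan^2\alpha(0)\le Cm$. Markov's inequality completes the proof. ∎

## IV. AN IMPROVED MCA ALGORITHM FOR LARGE BATCHES

We now choose the rates in (14) so that the dependence on $\kappa$ is nearly a square root. The construction combines the recursive ordering of Chebyshev steps [9], [10] with the nesting of steps across spectral bands [17]. The main task is to keep the sampling noise from compounding across the levels.

Throughout this section, $\kappa$ is sufficiently large, $R\in\mathcal R_\kappa$ and $B\ge m\log^2\kappa$. Set
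$$Q=\exp\big((\log\log\kappa)^{1/3}\big),\qquad \rho=(\log\kappa)^{-2},\qquad k=\lceil\tfrac12\log_2Q\rceil,$$
$$J=\lceil\log(Q^4/\rho)\rceil,\qquad p=J2^k+1,\qquad M=Q^{4k}.$$
Then $p=Q^{1/2+o(1)}$, and each of $Q,p,M$ is $(\log\kappa)^{o(1)}$.

*Lemma 3:* There are $\ell_1,\dots,\ell_{p-1}\in[1,Q]$ with the following properties for $x\in[1/Q,1]$. The product of all the factors $(1-\ell_ax)^2$ is at most $\rho Q^{-4}$. Every product of consecutive factors is at most $M$.

*Proof:* Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$, and put
$$z(x)=\frac{Q+1-2Qx}{Q-1},\qquad z_0=z(0).$$
Factor $\mathsf T_{2^k}(z(x))/\mathsf T_{2^k}(z_0)$ by repeated use of
$$\mathsf T_{2j}-a=2(\mathsf T_j-a')(\mathsf T_j+a'),\qquad a'=\sqrt{(1+a)/2},$$
keeping the factors of each half together. This gives a list of $2^k$ factors $1-\ell x$ with $\ell\in[1,Q]$.

Since $\mathsf T_{2^k}(z_0)\ge1+4^k(z_0-1)\ge3$, their product has modulus at most $1/3$. Each aligned dyadic block has product
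$$\frac{\mathsf T_j(z(x))-a}{\mathsf T_j(z_0)-a},\qquad |a|\le1,$$
whose modulus is at most $2/(z_0-1)<Q$.

Repeat the list $J$ times. The full squared product is at most $9^{-J}\le\rho Q^{-4}$. Any consecutive portion consists of complete lists and at most $2k$ aligned blocks, which gives the bound $M$. ∎

Define lists of learning rates by taking $U_0$ empty and
$$U_{i+1}=\big(U_i,\ Q^i\ell_1,\ U_i,\ Q^i\ell_2,\ \dots,\ Q^i\ell_{p-1},\ U_i\big). \tag{18}$$
Let $L$ be the least integer with $Q^L>\kappa$. **The proposed algorithm is (14), with the list $U_L$ repeated periodically.** Its period is
$$p^L-1\le(Q\kappa)^{\log p/\log Q}=\kappa^{1/2+o(1)}.$$

We first analyze its DDT system. Let $P_i(\sigma)=\prod_{\mu\in U_i}(1-\mu\sigma)^2$.

*Lemma 4:* Let $0<\sigma\le1$ and $x=Q^i\sigma$. Then $P_i(\sigma)\le1$ if $x\le1$, and $P_i(\sigma)\le\rho x^{-4}$ if $x>1$.

*Proof:* The case $i=0$ is trivial. Assume the claim for $i$.

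*Situation 1: $x\le1/Q$.* Every new factor $1-\ell_ax$ lies in $[0,1]$, so $P_{i+1}\le1$.

*Situation 2: $1/Q<x\le1$.* Lemma 3 gives $P_{i+1}\le\rho Q^{-4}\le\rho(Qx)^{-4}$.

*Situation 3: $x>1$.* Here $|1-\ell_ax|\le Qx$. Since $\rho\le Q^{-6}$,
$$P_{i+1}\le\rho x^{-4}(\rho Q^2x^{-2})^{p-1}\le\rho(Qx)^{-4}.\qquad∎$$

We now include the noise. By (15), one update bounds the vector $(\mathbb Ee_j^2)_{j<m}$, entry by entry, through multiplication by the nonnegative matrix
$$\mathcal S(\mu)=\operatorname{diag}\big((1-\mu\sigma_j)^2\big)+\frac{2\mu^2}{B}\big(\sigma_j\sigma_l\big)_{j,l<m}. \tag{19}$$
Let $\mathcal U_i$ be the ordered product of these matrices along $U_i$. Put
$$\psi(x)=\min\{x,1/x\},\qquad H=MQ^3,\qquad A_i=8p^2H^2+\frac{i}{\log\kappa}.$$
Since $L\le\log\kappa$, we have $A_i\le A:=A_0+1=(\log\kappa)^{o(1)}$ for $i\le L$.

*Lemma 5:* For $0\le i\le L$, with $x_j=Q^i\sigma_j$,
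$$(\mathcal U_i)_{jl}\le P_i(\sigma_j)\mathbf 1_{\{j=l\}}+\frac{a_{jl}}B\psi(x_j)\psi(x_l), \tag{20}$$
where $a_{jl}=5p$ if $x_j,x_l\le1$, and $a_{jl}=A_i$ otherwise.

*Proof:* The claim holds for $i=0$. Assume it for some $i<L$. By (18), $\mathcal U_{i+1}$ is an alternating product of $p$ *blocks* $\mathcal U_i$ and $p-1$ *steps* $\mathcal S(Q^i\ell_a)$.

Split each factor into a diagonal part and a noise part, using (19) and (20), and expand the product. The noise part of a step has entries at most $2(Qx_j)(Qx_l)/B$. The term with no noise part is $\operatorname{diag}(P_{i+1}(\sigma_j))$. We measure the $(j,l)$ entry of every other term in units of
$$\psi(Qx_j)\psi(Qx_l)/B.$$

Each such term has two *end factors*. An end factor is the vector of the outermost noise part, multiplied by all diagonal factors beyond it and divided by $\psi(Qx)$. That vector is $\psi(x)$ for a block and $Qx$ for a step. Lemmas 3 and 4 give the following bounds.

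| Noise part | Low: $x\le1/Q$ | Middle: $1/Q<x\le1$ | High: $x>1$ |
|---|---|---|---|
| Block at this end of the product | $1/Q$ | $H$ | $Q$ |
| Block at the opposite end | $1/Q$ | $\rho H$ | $\rho H$ |
| Any other block | $1/Q$ | $H$ | $\rho H$ |
| Step | $1$ | $H$ | $\rho H$ |

To check the table, note that $\psi(x)/\psi(Qx)$ equals $1/Q$ for low $x$ and is at most $Q$ otherwise. For low $x$, all diagonal factors are at most one. For middle $x$, their product is at most $M$, and at most $\rho$ if it contains every step. For high $x$, a block contributes at most $\rho x^{-4}$ and a step at most $(Qx)^2$.

*Terms with at least two noise parts.* Bound each noise part by $(A/B)vv^T$, where $v$ is $\psi(x)$ or $Qx$. Two consecutive noise parts are joined by a sum
$$\sum_j v(x_j)\,\Pi(x_j)\,\tilde v(x_j),$$
where $\Pi$ is the product of the intervening diagonal factors.

Each summand is at most $H$. For $x\le1$, it is at most $MQ^2$. For $x>1$, blocks and steps alternate, and a block contributes at most $\rho x^{-4}\le(Qx)^{-2}$. The summand is therefore at most $Q^2$ between two blocks, $Q$ between a block and a step, and $1$ between two steps.

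All end factors are at most $H$, and $m/B\le(\log\kappa)^{-2}$. These terms thus total at most
$$E:=H^2\sum_{r\ge2}(2pA)^r\Big(\frac{Hm}{B}\Big)^{r-1}\le(\log\kappa)^{-2+o(1)}.$$

It remains to add the terms with exactly one noise part.

*Situation 1: both indices are low.* The total is at most
$$p\cdot\frac{5p}{Q^2}+2p+E\le5p.$$

*Situation 2: neither index is high, and at least one is middle.* The coefficient in (20) is still $5p$. The total is at most
$$(5p^2+2p)H^2+E\le A_0.$$

*Situation 3: an index is high.* If the other index is low, the block at the high end contributes at most $A_i\cdot Q\cdot Q^{-1}=A_i$. By the table, every other term in this situation has an end factor at most $\rho H$. The total is therefore at most
$$A_i+2pA\rho H^2+E\le A_i+\frac1{\log\kappa}=A_{i+1}.$$

These three bounds are (20) for $i+1$. ∎

*Theorem 3:* There is an absolute constant $\kappa_0$ such that the following holds. Let $\kappa\ge\kappa_0$, $R\in\mathcal R_\kappa$, $B\ge m\log^2\kappa$ and $\Theta_m(0)\ne0$. With independent $N(0,R)$ inputs, the proposed algorithm satisfies, after $j$ periods of at most $\kappa^{1/2+o(1)}$ updates each,
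$$\mathbb E[\tan^2\alpha\mid\Theta(0)]\le2^{-j}\tan^2\alpha(0).$$
Consequently, if $\varepsilon\le1/m$,
$$N^*(B)\le m\kappa^{1/2+o(1)}\log(1/\varepsilon).$$

*Proof:* Every positive eigenvalue satisfies $Q^L\sigma_j>1$. By Lemmas 4 and 5, every column of $\mathcal U_L$ has sum at most
$$\rho+Am/B\le1/2.$$
Hence each period halves $\sum_j\mathbb Ee_j^2=\mathbb E\tan^2\alpha$. For the last claim, use batches of size $\lceil m\log^2\kappa\rceil$ and apply Markov's inequality as in Corollary 1. ∎

The exponent $1/2$ in the period cannot be lowered for predetermined rates in (14). For such rates, $\mathbb Ee(t)=q(R)e(0)$, where $q$ has degree at most $t$ and $q(0)=1$. Halving the mean squared error for every $R\in\mathcal R_\kappa$ and every start requires $|q|\le2^{-1/2}$ on $[1/\kappa,1]$. Chebyshev's extremal property then forces $t\ge c\sqrt\kappa$.

## V. CONCLUSIONS

For noise-free Gaussian inputs and small batches satisfying (16), the worst-case cost of high-accuracy single-neuron MCA is asymptotically $\frac12m\kappa\log(1/\varepsilon)$ samples. A constant learning rate attains this cost. A speedup that a DDT analysis attributes to the weight norm cannot carry the stochastic algorithm past this limit. With batches of size $m\log^2\kappa$, a periodic learning rate reduces the cost to $m\kappa^{1/2+o(1)}\log(1/\varepsilon)$.

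The results have three main restrictions. The class (1) excludes coefficients that use the current inputs other than through the outputs, such as normalization by $\|y_i\|^2$. Theorem 1 allows $\sigma_m>0$, but both upper bounds require $\sigma_m=0$. Finally, the $o(1)$ in Theorem 3 decays slowly, so we make no claim for moderate $\kappa$. The optimal cost for batch sizes between $m/\log^3\kappa$ and $m\log^2\kappa$ is not determined here.
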